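\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\pr{{\it Pr}}
\def\E{{\bf E}}
\def\e{{\bf e}}
\def\U{{\bf U}}
\def\u{{\bf u}}
\def\w{{\bf w}}
\def\X{{\bf X}}
\def\x{{\bf x}}
\def\bTheta{\boldsymbol{\Theta}}
\DeclareMathOperator{\vars}{vars}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Tractable Reverse-MAP without Circuit Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Reverse-MAP problem asks for the state of some target variables under which a given event is most probable. It is the query to which causal unit selection reduces. Huang and Darwiche showed that it can be solved in linear time on any arithmetic circuit that is decomposable, smooth and marginally deterministic for the target variables. Their proof, and a later one by Wang et al., construct a circuit for the quotient of two marginals, show that the new circuit is deterministic, and then apply a theorem on maximizing deterministic circuits. We give a proof that needs none of these steps. It is a short induction on the input circuit, based on two identities for fractions, and it yields both the optimal probability and an optimal unit under the original hypotheses.
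\end{abstract}

\section{Introduction}

A causal model can tell us how an individual would respond to an action, and so can help us decide on whom to act. A clinic, for instance, may wish to reserve a scarce drug for those patients who would recover with it and not without it. \citet{LiPearl19} formalized such questions as the \emph{unit selection problem}: among the instantiations $\u$ of some \emph{unit variables} $\U$, find one that maximizes a causal objective function.

For fully specified causal models, \citet{HD23} reduced a broad class of these problems to a probabilistic query, \emph{Reverse-MAP (R-MAP)}, whose decision version they proved $\mathrm{NP}^{\mathrm{PP}}$-complete. They later showed that the query becomes easy once the model is compiled into a suitable arithmetic circuit (AC): a decomposable, smooth and $\U$-deterministic AC supports R-MAP in time linear in its size \citep[Theorem~2]{HD24}. \citet{Wang24} derived the theorem again from a general calculus of circuit operations. These are the two proofs we know of. Each transforms the input into a sequence of new circuits and must track the properties that survive each transformation.

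We prove the theorem without transforming the circuit. The R-MAP objective is a ratio of two values of the root, and the same ratio can be formed at every node. At a product node it is the product of the children's ratios. At a sum node that depends on $\U$ it is their \emph{maximum}. Maximization over $\u$ passes through both operations, and the theorem follows.

Our contribution is the proof, as the resulting algorithm performs the same arithmetic as that of \citet{HD24}. The induction is modeled on the standard one for most probable explanations (MPE) \citep{ChanD06,ChoiD17}. Its closest relative is due to \citet{Selvam23}, who maximize the ratio of two deterministic, compatible circuits in quadratic time by an induction on pairs of nodes.

The next two sections define R-MAP and the circuits involved. We then prove the theorem, compare the argument with earlier ones, and conclude.

\section{Unit Selection as Reverse-MAP}

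All variables are discrete with finitely many values. Bold uppercase letters are sets of variables, bold lowercase letters are their instantiations, and juxtaposition joins instantiations of disjoint sets. The reduction of \citet{HD23} expresses the objective value of a unit $\u$ as a conditional probability $\pr(\e_1|\u,\e_2)$ in an auxiliary model, which leads to the following problem.

\begin{definition}
Let $\pr(\X)$ be a distribution, let $\U,\E_1,\E_2$ be disjoint subsets of $\X$, and let $\e_1,\e_2$ instantiate $\E_1,\E_2$. The \underline{R-MAP problem} is to find the maximum over $\u$ of
\[
\pr(\e_1|\u,\e_2)=\frac{\pr(\u\e_1\e_2)}{\pr(\u\e_2)},
\]
together with an instantiation $\u$ that attains it.
\end{definition}

As in \citep{HD24}, we set $0/0=0$ and count each arithmetic operation as one step.

\section{Background on Arithmetic Circuits}

We use the definitions of \citet{ChoiD17}. An AC over $\X$ is a rooted directed acyclic graph. Its internal nodes are $+$-nodes and $*$-nodes, and each leaf is either a non-negative \emph{parameter} or the \emph{indicator} $\lambda_x$ of a value $x$ of some variable in $\X$. Its size is its number of nodes and edges. We write $r$ for the root, $\ch(n)$ for the children of node $n$, and $\vars(n)$ for the variables with an indicator at or below $n$. Node $n$ \emph{depends on} $\U$ if $\vars(n)\cap\U\neq\emptyset$.

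Given an instantiation $\e$, possibly partial, let $n(\e)$ be the value of node $n$ when the indicators that contradict $\e$ are set to $0$ and all others to $1$. The AC \emph{computes} $\pr$ if $r(\x)=\pr(\x)$ for all complete instantiations $\x$. Extending an instantiation can only turn indicators from $1$ to $0$, so
\begin{equation}
0\le n(\e\e')\le n(\e).
\label{eq:mono}
\end{equation}

\begin{definition}
An AC is \underline{decomposable} if the children of each $*$-node have pairwise disjoint variables. It is \underline{smooth} if $\vars(r)=\X$ and the children of each $+$-node have the same variables. It is \underline{$\U$-deterministic} if, for each $+$-node $n$ that depends on $\U$ and each instantiation $\u$, at most one child $c$ of $n$ has $c(\u)\neq0$.
\end{definition}

The last property is also called \emph{marginal determinism}, and simply \emph{determinism} when $\U=\X$.

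The only background we need is that a decomposable and smooth AC for $\pr$ also gives its marginals \citep{Darwiche03,PoonD11}:
\begin{equation}
r(\e)=\pr(\e)\quad\text{for every instantiation $\e$.}
\label{eq:marg}
\end{equation}
We recall the reason. If $\e$ leaves variable $X$ unset, then $n(\e)=\sum_x n(\e x)$ whenever $X\in\vars(n)$. This is clear for the indicators of $X$. It passes to a $+$-node because all its children mention $X$, and to a $*$-node because exactly one child does. Applying it at the root to each unset variable in turn gives~\eqref{eq:marg}.

\section{Solving Reverse-MAP using Arithmetic Circuits}

Fix an R-MAP problem and a decomposable, smooth and $\U$-deterministic AC that computes $\pr$. We pose the problem at every node of this AC.

\begin{definition}
The \underline{score} of instantiation $\u$ at node $n$ is $q_n(\u)=n(\u\e_1\e_2)\,/\,n(\u\e_2)$.
\end{definition}

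By~\eqref{eq:mono}, the numerator vanishes whenever the denominator does, so the score is a well-defined non-negative number. It is a function of the variables in $\vars(n)\cap\U$ alone. By~\eqref{eq:marg}, the score at the root is $q_r(\u)=\pr(\e_1|\u,\e_2)$. Now label the nodes bottom-up as follows:
\[
\val(n)=
\begin{cases}
n(\e_1\e_2)/n(\e_2), & \text{if $n$ does not depend on $\U$}\\
1, & \text{if $n$ is an indicator $\lambda_u$ of a variable in $\U$}\\
\prod_{c\in\ch(n)}\val(c), & \text{if $n$ is a $*$-node that depends on $\U$}\\
\max_{c\in\ch(n)}\val(c), & \text{if $n$ is a $+$-node that depends on $\U$.}
\end{cases}
\]

\begin{proposition}
Every node $n$ satisfies $\val(n)=\max_\u q_n(\u)$.
\label{prop:val}
\end{proposition}

\begin{proof}
We use induction, following the four cases. If $n$ does not depend on $\U$, then $q_n$ is the constant $n(\e_1\e_2)/n(\e_2)$. If $n=\lambda_u$, then $q_n(\u)$ is $1/1$ when $\u$ contains the value $u$ and $0/0$ otherwise, so its maximum is $1$.

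If $n$ is a $*$-node, its numerator and denominator both factor over the children:
\begin{equation}
q_n(\u)=\prod_{c\in\ch(n)}q_c(\u).
\label{eq:prod}
\end{equation}
(If some $c(\u\e_2)$ is $0$, both sides are $0$.) By decomposability, the factors are non-negative functions of disjoint sets of variables, so the maximum of their product is the product of their maxima.

If $n$ is a $+$-node that depends on $\U$, fix $\u$. By $\U$-determinism, $n$ has a child $d$ such that all other children vanish at $\u$. By~\eqref{eq:mono}, they also vanish at $\u\e_2$ and at $\u\e_1\e_2$. They therefore have score $0$ and add nothing to the numerator or denominator of $q_n(\u)$. Hence $q_n(\u)=q_d(\u)$ and
\begin{equation}
q_n(\u)=\max_{c\in\ch(n)}q_c(\u).
\label{eq:max}
\end{equation}
This holds for every $\u$, so $\max_\u q_n(\u)=\max_c\max_\u q_c(\u)=\max_c\val(c)$.
\end{proof}

At the root, this gives the theorem of \citet{HD24}.

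\begin{theorem}
R-MAP with target variables $\U$ can be solved in time linear in the size of any decomposable, smooth and $\U$-deterministic AC that computes $\pr$.
\label{thm:rmap}
\end{theorem}

\begin{proof}
One bottom-up pass, with constant work per node and edge, finds for each node $n$ whether it depends on $\U$, the values $n(\e_1\e_2)$ and $n(\e_2)$, and the label $\val(n)$. By Proposition~\ref{prop:val}, $\val(r)=\max_\u\pr(\e_1|\u,\e_2)$.

A maximizer is found by the usual backtracking. Define $\w_n$, in the four cases of $\val$, as the empty instantiation, the value $u$, the union of the children's $\w_c$, and $\w_c$ for one chosen child $c$ of largest label. By decomposability and smoothness, $\w_n$ is an instantiation of $\vars(n)\cap\U$. By~\eqref{eq:prod}, \eqref{eq:max} and induction, $q_n(\w_n)\geq\val(n)$, so $\w_r$ is optimal. To output $\w_r$, search the nodes that depend on $\U$ once from the root, following only the chosen child at each $+$-node, and list the indicators reached.\footnote{One can also insist on a maximizer with $\pr(\u\e_2)>0$, provided $\pr(\e_2)>0$. This is automatic if $\val(r)>0$. If $\val(r)=0$, every $\u$ is optimal, and we repeat the procedure with $\e_1$ empty. The root score is then $1$ if $\pr(\u\e_2)>0$ and $0$ otherwise.}
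\end{proof}

For an example, take $\U=\{U\}$, $\e_1=y$, empty $\e_2$, and the AC
\[
\lambda_u*(0.1\,\lambda_y+0.1\,\lambda_{\bar y})+\lambda_{\bar u}*(0.2\,\lambda_y+0.6\,\lambda_{\bar y}).
\]
The two inner sums do not depend on $\U$ and receive labels $1/2$ and $1/4$. The root receives $1/2=\pr(y|u)$, and backtracking returns $u$. If $\lambda_{\bar u}$ is replaced by $\lambda_u$, the labels stay the same but $\pr(y|u)$ becomes $0.3$. The circuit is then no longer $\U$-deterministic, and~\eqref{eq:max} fails.

\section{Comparison with Earlier Proofs}

\paragraph{Circuit Division}
\citet{HD24} project the AC onto $\U$ twice, once under $\e_1\e_2$ and once under $\e_2$, and argue that both projections are deterministic. They then apply a division theorem: dividing corresponding parameters gives a deterministic circuit for the quotient. That theorem rests on the expansion of an AC into complete subcircuits, and on the uniqueness of a non-zero subcircuit for each instantiation \citep[Lemmas~2, 3 and~5]{ChoiD17}. Finally they invoke the correctness of the MPE algorithm \citep[Theorem~3]{ChoiD17}. Proposition~\ref{prop:val} replaces this entire chain, and its proof is about as long as that of the last link alone.

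The division theorem is thus not needed for R-MAP, although our two identities prove it as well. Let an AC be deterministic under parametrization $\bTheta_2$. Suppose the parameter-wise quotient $\bTheta_3=\bTheta_1/\bTheta_2$ is defined, meaning that each parameter which is zero in $\bTheta_2$ is zero in $\bTheta_1$. Fix a complete instantiation, let $n_i$ be the value of node $n$ under $\bTheta_i$, and put $q_n=n_1/n_2$. The implication $n_2=0\Rightarrow n_1=0$ holds at the leaves, and sums and products preserve it. Using it in place of~\eqref{eq:mono} gives~\eqref{eq:prod} and~\eqref{eq:max} as before. The maximum in~\eqref{eq:max} has at most one non-zero term, so it is also a sum. Since $n_3=q_n$ at the leaves, we get $n_3=n_1/n_2$ at every node, and the AC is deterministic under $\bTheta_3$.

\paragraph{Composition of Operators}
\citet[Appendix~B.3.2]{Wang24} write R-MAP as a composition of marginalizations, a reciprocal, a product of two circuits, a change of semiring and a maximization. The derivation is brief because it calls on their Theorems~1, 3, 4 and~5. These establish each operation, use a further property called support compatibility to make the product linear, and show that the required properties are preserved from one operation to the next. That framework covers many other queries. For R-MAP, however, Equation~\eqref{eq:max} turns a quotient of sums directly into a maximum. Determinism is then used once, on the circuit for which it is assumed, and no property has to be preserved.

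\paragraph{Recursions on Ratios}
\citet[Algorithm~3]{Selvam23} also maximize a ratio by induction, treating deterministic sums as maxima and undefined ratios as $0$. Their result does not give Theorem~\ref{thm:rmap}: it maximizes over complete instantiations, takes quadratic time, and requires two compatible circuits, whose products split the variables in the same way. In R-MAP the numerator and denominator come from one circuit under nested evidence. By~\eqref{eq:mono} the same child then carries both, so each node needs to be paired only with itself. The remaining variables are summed out by stopping the induction at nodes that do not depend on $\U$. The device of evaluating the lower part of a circuit twice and passing the quotient upward is used by \citet{HD24}, and appears earlier in \citep{Kiesel22} for probabilistic logic programs.

\section{Conclusion}

We gave a self-contained proof that decomposable, smooth and $\U$-deterministic ACs support R-MAP in linear time. It rests on one observation: on the nodes that depend on $\U$, the R-MAP score multiplies at products and takes the maximum at sums. Projected circuits, circuit division, complete subcircuits and the MPE theorem all drop out of the argument.

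\end{document}
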